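# WHEN THE EMPIRICAL DISTRIBUTION EXISTS IN SELECTION BIAS MODELS WITH RANDOM SAMPLING RULES

Claude

*Autonomous unpublished manuscript*

Vardi's criterion decides, once $s$ biased samples have been observed, whether they admit a unique nonparametric maximum likelihood estimate (NPMLE). We determine exactly which models produce such data, assuming that the sampling rules are drawn independently from a fixed but arbitrary distribution. Random one-sided and double truncation are special cases. The answer depends on a random variable $d$ that measures the overlap of one sample with an independent copy. In an identifiable model, a unique NPMLE exists with probability tending to one if and only if $P(d\le t)=o(t)$ as $t\downarrow0$. It exists almost surely for all large $s$ if and only if $E(1/d)<\infty$. More generally, an integral test gives the exact almost sure upper limit of the number of samples that must be discarded to obtain a unique NPMLE. When this limit is a finite number $k$, Vardi's condition eventually needs to be checked only for sets of at most $k$ samples and their complements.

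We also find the exact exponential rate of the probability of failure. When that probability tends to zero and the distribution of $d$ satisfies a doubling condition, we find its asymptotic value. The two existence criteria extend to weight functions with an unknown, identifiable, log-linear parameter.

*AMS subject classifications.* Primary 62G05; secondary 62N01, 60F15, 05C80.

*Key words and phrases.* Nonparametric maximum likelihood, selection bias, double truncation, strong connectivity.

## 1. Introduction

Let $F$ be an unknown distribution on a standard Borel space $\Omega$, and let $(\mathcal X,\lambda)$ be a probability space of *sampling rules*. A rule $x$ specifies a sample size $n(x)\ge1$ and a known weight function $w(x,\cdot)\ge0$. It produces $n(x)$ independent observations from

$$F_x(dy)=\frac{w(x,y)\,F(dy)}{W(x)},\qquad W(x)=\int w(x,y)\,F(dy).\tag{1.1}$$

We observe independent copies $Z_i=(X_i;Y_{i1},\dots,Y_{i\,n(X_i)})$, $i=1,\dots,s$, of a rule drawn from $\lambda$ together with its sample. We write $Z$ for a generic copy, and use $P$ also for its law.

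We assume that $n$ is measurable, that $w$ is jointly measurable, and that $0<W(x)<\infty$. We also assume that $\lambda\{x:w(x,y)>0\}>0$ for $F$-almost every $y$. This can always be arranged by restricting $F$, and it makes $\mu=\int F_x\,\lambda(dx)$ equivalent to $F$.

Given the rules, this is the model of Vardi (1985), whose main theorem characterizes the data sets with a unique NPMLE. The finite-sample question was studied further by Davidov and Iliopoulos (2009), and by Xiao and Hudgens (2019) for the doubly truncated data of Efron and Petrosian (1999). Xiao and Hudgens found that the NPMLE does not exist for a set of AIDS incubation times. Criteria of this kind are applied after the data are in. They do not tell us whether a design is likely to yield an estimate, or whether more data will repair a failure.

For finitely many rules the answer is known. If $F$ is identifiable, a unique NPMLE eventually exists with probability one (Vardi, 1985, Section 8(iv); Gill, Vardi and Wellner, 1988). Clémençon and Laforgue (2022) give exponential bounds under quantitative overlap assumptions. For one-sided truncation with continuous distributions, Woodroofe (1985) showed that the probability of degeneracy tends to zero.

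With infinitely many rules, identifiability is not enough in general, and even benign designs behave differently. Suppose, for instance, that event times are uniform on $[0,1]$, and that each is recorded only if it falls in a window of length $\tau\le1$ whose left end is uniform on $[-\tau,1]$. All event times then have the same chance of being recorded. We shall see that the probability that $s$ records have no unique NPMLE is nevertheless $2/(\tau s)+O(s^{-2})$.

The closest mathematical result known to us is due to Hladký and Viswanathan (2023). They showed that an undirected graph sampled from a graphon is connected with probability tending to one if and only if the graphon is connected and the points of degree at most $t$ have measure $o(t)$. Theorem 1(i) below is a counterpart of their theorem for the directed graph of a selection bias model. Our integral test has the form of Kiefer's (1972) test for small order statistics. The counting device in Appendix A is of the kind introduced by Kleitman and Winston (1982).

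Section 2 contains the main result, Theorem 1, and the shortened form of Vardi's criterion, Theorem 1′. Section 3 treats the borderline case. Section 4 gives the rate at which failure becomes unlikely, and Section 5 works out examples. In Section 6 the weight functions contain an unknown parameter. Section 7 has some closing remarks, and two lemmas are proved in the appendices.

## 2. The likelihood and the overlap of the samples

Let $t_1,\dots,t_h$ be the distinct observed values. An NPMLE is a maximizer of

$$L(p)=\prod_{i=1}^s\prod_{l=1}^{n(X_i)}\frac{w(X_i,Y_{il})\,p(Y_{il})}{\sum_jw(X_i,t_j)\,p(t_j)}\tag{2.1}$$

over the strictly positive probability vectors $p$ on these values. Put $D_x=\{y:w(x,y)>0\}$. For two samples $z,z'$, write $z\to z'$ if some observation of $z'$ lies in $D_x$, where $x$ is the rule of $z$. Draw an arrow from $i$ to $j\ne i$ if $Z_i\to Z_j$. Call a nonempty proper subset $B$ of $\{1,\dots,s\}$ *closed* if no arrow leaves it. We use the following result.

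**VARDI'S CRITERION** (Vardi, 1985, Theorem 1, Section 7 and Appendix A). *The function (2.1) has a unique maximizer if and only if no set is closed, that is, if and only if the graph is strongly connected.*

Let $R_s$ be the least number of samples that must be discarded from $Z_1,\dots,Z_s$ for the rest to have a unique NPMLE. Thus $s-R_s$ is the size of the largest strongly connected component, and

$$q_s=P(R_s>0)$$

is the probability of failure. A component cannot meet both a closed set and its complement, so

$$R_s\ge\min(|B|,s-|B|)\quad\text{for every closed }B.\tag{2.2}$$

We need two features of the model. The first is the condition

**(C)** There is no measurable $E\subset\Omega$ with $0<F(E)<1$ such that $F_x(E)\in\{0,1\}$ for $\lambda$-almost every $x$.

This is identifiability. If such an $E$ exists, changing the relative masses of $E$ and $E^c$ leaves almost every $F_x$ unchanged. Conversely, suppose that $F'\ne F$ satisfies our assumptions and gives the same $F_x$. Then $F'$ is equivalent to $\mu$, and $dF'/dF$ is $F_x$-almost surely constant for almost every $x$. A set of the form $\{dF'/dF>c\}$ then violates (C).

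The second feature is the *overlap* of a sample. Define

$$a(z)=P(z\to Z),\qquad b(z)=P(Z\to z),\qquad d(z)=\min\{a(z),b(z)\}.\tag{2.3}$$

When $n\equiv1$, these are $a(x,y)=\mu(D_x)$ and $b(x,y)=\lambda\{x':y\in D_{x'}\}$. Our assumptions give $d(Z)>0$ almost surely. We abbreviate $a(Z_i)$ to $a_i$, and so on. Let $H_a,H_b,H$ be the distribution functions of $a(Z),b(Z),d(Z)$. Then $\max(H_a,H_b)\le H\le H_a+H_b$. Put

$$\kappa=\limsup_{t\downarrow0}\frac{\max\{H_a(t),H_b(t)\}}{t},$$

so that $\kappa=0$ means $H(t)=o(t)$.

For a measurable $E\subset\Omega$, let $A_E$ be the set of samples whose rule has $F_x(E)=0$. Let $C_E$ be the set of samples all of whose observations lie in $E$. These sets are disjoint up to a null set, and their probabilities are

$$\alpha(E)=\lambda\{x:F_x(E)=0\},\qquad\beta(E)=\int F_x(E)^{n(x)}\lambda(dx).$$

Define, with $\sup\varnothing=0$,

$$\rho_0=\sup\{\alpha(E)+\beta(E):\alpha(E)>0,\ \beta(E)>0\}.\tag{2.4}$$

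Finally, put $Q(A,C)=P(Z_1\in A,\ Z_2\in C,\ Z_1\to Z_2)$.

**LEMMA 1.** *We have $Q(A,C)=0$ if and only if, for some $E$, $A\subset A_E$ and $C\subset C_E$ up to null sets. Condition (C) holds if and only if $\alpha(E)+\beta(E)<1$ whenever both terms are positive.*

**PROOF.** If $F_x(E)=0$, then $F(D_x\cap E)=0$, so almost surely no observation of an independent sample lies in $D_x\cap E$. Hence $Q(A_E,C_E)=0$.

Suppose that $Q(A,C)=0$. Let $\nu(S)$ be the probability that $Z\in C$ and that a uniformly chosen observation of $Z$ lies in $S$. Then $\nu\ll F$; put $E=\{d\nu/dF>0\}$. Since $\nu(E^c)=0$, almost every member of $C$ belongs to $C_E$. Almost every member of $A$ has $\nu(D_x)=0$, and hence $F_x(E)=0$.

For the last assertion, note that $\alpha(E)+\beta(E)\le1$, with equality exactly when $F_x(E)\in\{0,1\}$ almost everywhere. In that case $\beta(E)=\mu(E)$, which lies in $(0,1)$ exactly when $F(E)$ does. □

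Small overlaps obstruct existence even under (C). Consider the event that exactly one sample has $a_i\le t$ and that no arrow leaves it. For $s\ge2$ and $t+H_a(t)\le1$, this event gives

$$q_s\ge sH_a(t)\{1-t-H_a(t)\}^{s-1}.\tag{2.5}$$

The same bound holds with $H_b$. Let $t\downarrow0$ along a sequence on which $H_a(t)/t$, say, tends to $\kappa$, and take $s=\lfloor1/(t+H_a(t))\rfloor$. We obtain

$$\limsup_s q_s\ge\frac{\kappa}{e(1+\kappa)},\tag{2.6}$$

where the right side is $1/e$ if $\kappa=\infty$.

**EXAMPLE** (*an identifiable model in which failure persists*). Let two independent geometric variables with the same distribution be recorded only if they differ by at most one. Regard the first as the rule, so that $n\equiv1$ and $w(x,y)=I[|x-y|\le1]$. Consecutive windows overlap, so (C) holds. Here $\lambda=\mu$, and the ratio $\lambda\{j\}/\lambda\{j-1\}$ is eventually constant. The value of $a$ at rule $j$ is therefore of the same order as $\lambda\{j\}$. Thus $\kappa>0$, and $q_s$ does not tend to zero.

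For $k=0,1,\dots$, put

$$J_k=\int_0^1\Big(\frac{H(t)}t\Big)^{k+1}\frac{dt}t,\qquad\Delta_k=\max(d_1,\dots,d_{k+1}).$$

By Fubini's theorem,

$$E\Delta_k^{-(k+1)}=1+(k+1)J_k.\tag{2.7}$$

Integration over $[t,2t]$ shows that $J_k<\infty$ implies $\kappa=0$.

**THEOREM 1.** *If (C) fails, then $\liminf R_s/s>0$ almost surely. If (C) holds, then $R_s/s\to0$ almost surely, and the following statements are true.*

*(i) A unique NPMLE exists with probability tending to one if and only if $H(t)=o(t)$ as $t\downarrow0$.*

*(ii) With probability one,*

$$\limsup_{s\to\infty}R_s=\min\{k\ge0:J_k<\infty\},\tag{2.8}$$

*where $\min\varnothing=\infty$. In particular, the probability that a unique NPMLE exists for all large $s$ is one if $E[1/d(Z)]<\infty$, and zero otherwise.*

**PROOF.** We begin with the lower bounds on $R_s$. If (C) fails, Lemma 1 gives an $E$ for which $\alpha(E)$ and $\beta(E)$ are positive and add up to one. Almost surely, $\{i\le s:Z_i\in A_E\}$ is closed for all large $s$. The first assertion follows from (2.2) and the strong law. The necessity in (i) follows from (2.6).

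Next suppose that $J_k=\infty$. We show that $\limsup R_s\ge k+1$ almost surely. The integral also diverges with $H_a$ or $H_b$ in place of $H$. We treat $H_a$; for $H_b$, reverse the arrows.

Let $N$ run through the powers of two, and put $h_N=\min\{H_a(1/N),1/N\}$. By monotonicity of $H_a$, we have $\sum_N(Nh_N)^{k+1}=\infty$. Mark an index $i\in(N,2N]$ if $a_i\le1/N$ and an independent coin falls heads. Choose the coin so that the probability of a mark is $h_N$.

Let $U_N$ be the event that exactly $k+1$ indices in $(N,2N]$ are marked. Let $V_N\subset U_N$ be the event that, in addition, no arrow goes from these $k+1$ indices to any of the remaining indices up to $2N$. Conditioning on the marked samples gives, for large $N$,

$$P(V_N)\ge\binom N{k+1}h_N^{k+1}\Big(1-\frac{k+2}N\Big)^{2N},\qquad P(U_N)\le\binom N{k+1}h_N^{k+1}.$$

Hence $\sum P(V_N)=\infty$, and $P(U_N)\le KP(V_N)$ for a constant $K$ and all large $N$. The $U_N$ are independent, so

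$$P(V_N\cap V_{N'})\le K^2P(V_N)P(V_{N'})$$

for large $N\ne N'$. For events with a divergent sum of probabilities, such a bound implies that infinitely many occur with positive probability (Kochen and Stone, 1964). On $V_N$, (2.2) gives $R_{2N}\ge k+1$. Finally, $\limsup R_s$ is invariant under finite permutations of the samples. By the Hewitt–Savage law it is almost surely constant, and so it is at least $k+1$.

For the upper bounds we treat samples with large and small overlaps separately. For $0<\delta<1$, let $M_s(\delta)$ be the event that there are distinct $i,j\le s$ with $a_i>\delta$ and $b_j>\delta$, but with no directed path from $i$ to $j$. The following lemma is proved in Appendix A.

**LEMMA 2.** *We have $\limsup_sP(M_s(\delta))^{1/s}\le\max(1-\delta,\rho_0)$. Under (C), this upper limit is less than one.*

*Large overlaps.* Assume (C), and take $\delta$ so small that $P(d(Z)>\delta)>0$. Let $G_s$ be the event that $M_s(\delta)$ does not occur and that $d_i>\delta$ for some $i\le s$. By Lemma 2,

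$$P(G_s^c)\le Kr^s\quad\text{for some }K<\infty,\ r<1.\tag{2.9}$$

On $G_s$, all indices with $d_i>\delta$ lie in one strongly connected component $\mathcal K$. Let $O_s$ be its complement, so that $R_s\le|O_s|$. The Borel–Cantelli lemma and the strong law give $\limsup R_s/s\le H(\delta)$. Letting $\delta\downarrow0$ proves that $R_s/s\to0$ almost surely.

*Small overlaps.* Call $i$ an *$a$-peak*, of height $a_i$, if there is no arrow from $i$ to an index $j$ with $a_j>a_i$. Call $i$ a *$b$-peak*, of height $b_i$, if there is no arrow to $i$ from an index $j$ with $b_j>b_i$. We claim that, on $G_s$,

$$\text{if }O_s\ne\varnothing,\text{ then }O_s\text{ contains a peak of height }t\text{ with }\max_{j\in O_s}d_j\le t\le\delta.\tag{2.10}$$

Write $O_s=B\cup B'$, where $B$ consists of the indices that cannot reach $\mathcal K$, and $B'$ of those that cannot be reached from $\mathcal K$. No arrow leaves $B$, and none enters $B'$. Since $M_s(\delta)$ does not occur, $a_i\le\delta$ on $B$ and $b_i\le\delta$ on $B'$. Let $t$ be the largest of the numbers $a_i$, $i\in B$, and $b_i$, $i\in B'$. An index attaining $t$ is a peak with the required properties.

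Now suppose that $\kappa<\kappa'<1$, and put $c=1-\kappa'$. Choose $\delta$ so that also $H_a(t),H_b(t)\le\kappa't$ for $t\le\delta$. If $a(z)=t\le\delta$, then

$$P(z\to Z,\ a(Z)>t)\ge t-H_a(t)\ge ct.$$

The analogous bound holds for $b$. So, for either type of peak, a given sample of height $t\le\delta$ is a peak relative to $m$ independent samples with probability at most $e^{-cmt}$. Also, for nonincreasing $g\ge0$, integration over the level sets of $g$ gives

$$\int_{(0,\delta]}g\,d(H_a+H_b)\le2\kappa'\int_0^\infty g(t)\,dt.\tag{2.11}$$

By (2.9)–(2.11),

$$q_s\le Kr^s+s\int_{(0,\delta]}e^{-c(s-1)t}\,d(H_a+H_b)(t)\le Kr^s+\frac s{s-1}\,\frac{2\kappa'}{1-\kappa'}.\tag{2.12}$$

If $\kappa=0$, then $\kappa'$ may be taken arbitrarily small. This proves (i).

Finally, let $N\ge2(k+1)$, and suppose that $G_s$ occurs and $R_s>k$ for some $s\in[N,2N]$. By (2.10), there are $k+1$ indices up to $2N$, one of which is a peak whose height is at most $\delta$ and at least the largest of their $k+1$ overlaps. It is a peak relative to the other indices up to $N$, of which there are at least $N/2$. Sum over the ordered choices of the $k+1$ indices and the two types of peak. This gives

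$$P\big(G_s\cap\{R_s>k\}\text{ occurs for some }s\in[N,2N]\big)\le2(2N)^{k+1}Ee^{-cN\Delta_k/2}.\tag{2.13}$$

For each $m>0$, a sum over powers of two satisfies

$$\sum_NN^me^{-cNt/2}\le K_{m,c}\,t^{-m},\qquad t>0.\tag{2.14}$$

If $J_k<\infty$, then $\kappa=0$, and (2.7) and (2.14) show that (2.13) is summable over powers of two. Together with (2.9), this gives $\limsup R_s\le k$ almost surely and completes the proof. □

By (2.2), the theorem limits the sets on which Vardi's condition can fail.

**THEOREM 1′.** *Suppose that (C) holds and $J_k<\infty$. With probability one, for all large $s$, a unique NPMLE exists if and only if no set with at most $k$, or at least $s-k$, elements is closed.*

For $k=1$, the requirement is that every sample have an incoming and an outgoing arrow. This is used as a necessary check for doubly truncated data (de Uña-Álvarez, 2020). Under (C) and $J_1<\infty$, it is eventually sufficient as well. If also $J_0=\infty$, Theorem 1 shows that both outcomes of the check occur infinitely often.

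## 3. The borderline case

When $\kappa>0$, failure does not become negligible. It remains confined to a few samples as long as $\kappa<1$.

**THEOREM 2.** *Suppose that (C) holds and $\kappa<1$. Then $R_s$ is bounded in probability, $\limsup q_s<1$, and*

$$\frac\kappa{e(1+\kappa)}\le\limsup_sq_s\le\frac{2\kappa}{1-\kappa}.\tag{3.1}$$

**PROOF.** The inequalities follow from (2.6) and (2.12). Keep the notation of the preceding proof. By (2.11), for $s\ge2$ the expected number of peaks with height in $(M/s,\delta]$ is at most

$$e^{-cM/4}\,s\int_{(0,\delta]}e^{-cst/4}\,d(H_a+H_b)(t)\le\frac8c\,e^{-cM/4}.$$

If $G_s$ occurs and there is no such peak, then (2.10) shows that $d_i\le M/s$ for every $i\in O_s$. For large $s$, the expected number of indices with $d_i\le M/s$ is $sH(M/s)\le2M$. Hence $R_s$ is bounded in probability.

Fix $M$ with $8e^{-cM/4}/c\le1/4$. For large $s$, with probability at least $1/2$, we can remove a possibly empty set of samples with $d_i\le M/s$ and leave a strongly connected graph. Summing over the removed set and using independence, we get

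$$\frac12\le\sum_{k=0}^{s-1}\binom skH(M/s)^k(1-q_{s-k})\le\sum_{k=0}^{s-1}\frac{(2M)^k}{k!}(1-q_{s-k}).$$

Adding a vertex with an incoming and an outgoing arrow preserves strong connectivity. Therefore $q_{m+1}\le q_m+2E(1-d(Z))^m$, and so $1-q_{s-k}\le1-q_s+o(1)$ for each fixed $k$. Since the coefficients $(2M)^k/k!$ are summable, it follows that $\liminf(1-q_s)\ge e^{-2M}/2$. □

**EXAMPLE** (*the hypothesis $\kappa<1$ is sharp*). Let $\mathcal X=\Omega=\{1,2,\dots\}$ and $n\equiv1$, and give rule $j$ probability $\lambda_j\propto1/j!$. Let $F_j$ put mass $\lambda_{j+4}/\lambda_j$ at $j+1$ and the remaining mass at $j$. This has the form (1.1) for any $F$ with full support, and (C) holds.

We have $\mu\{j\}\sim\lambda_j$. At rule $j$ we have $a\sim\lambda_j$, and at observation $j$ we have $b\sim\lambda_{j-1}$. Thus $\kappa=1$.

Given a large $s$, choose $j$ with $\lambda_{j+3}<1/s\le\lambda_{j+2}$, and let $B$ be the set of samples whose rule exceeds $j$. Both $|B|$ and $s-|B|$ tend to infinity in probability. An arrow can leave $B$ only if some sample has rule $j$ and observation $j+1$. This has probability at most $s\lambda_{j+4}\to0$. Hence $R_s\to\infty$ in probability.

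## 4. The probability of failure

Let $d_*$ be the essential infimum of $d(Z)$. Let $T=\sup\{s:R_s>0\}$ be the time of the last failure, with $T=0$ if there is none.

Call a sample *stranded* if it has no outgoing arrow or no incoming arrow. With $u(z)=P(z\to Z\text{ or }Z\to z)$, the expected number of stranded samples is

$$\Lambda_s=sE\big[(1-a(Z))^{s-1}+(1-b(Z))^{s-1}-(1-u(Z))^{s-1}\big].\tag{4.1}$$

**THEOREM 3.** *(i) In every model of Section 1,*

$$\lim_sq_s^{1/s}=\max(1-d_*,\rho_0).$$

*This limit is less than one if and only if (C) holds and $d_*>0$.*

*(ii) Suppose that (C) holds, that $H(t)=o(t)$, and that $H(2t)\le KH(t)$ for some $K$ and all $t>0$. Then $\Lambda_s$ is of exact order $sH(1/s)$, and*

$$q_s=\Lambda_s+O(\Lambda_s^2).$$

*(iii) For $m>0$, we have $ET^m<\infty$ if and only if (C) holds and $E\,d(Z)^{-(m+1)}<\infty$.*

**PROOF.** (i) The first sample is stranded with probability at least $E(1-d(Z))^{s-1}$. The $s$th root of this quantity tends to $1-d_*$. By Lemma 1, failure also occurs almost surely on the event that $Z_1\in A_E$, $Z_2\in C_E$, and all other samples lie in $A_E\cup C_E$. Thus

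$$q_s\ge\alpha(E)\beta(E)\{\alpha(E)+\beta(E)\}^{s-2}.$$

This proves the lower bound.

The upper bound is trivial if $d_*=0$. If $0<\delta<d_*$, then $q_s=P(M_s(\delta))$. Apply Lemma 2 and let $\delta\uparrow d_*$. The same lemma shows that the limit is less than one if (C) holds and $d_*>0$. If (C) fails, then $\rho_0=1$ by Lemma 1.

(ii) Put $\varepsilon_s=sH(1/s)$. Repeated doubling gives

$$H(v/s)\le K(1+v)^{\log_2K}H(1/s),\qquad v>0.$$

Taking $v=s$ shows that $\varepsilon_s$ decays at most polynomially. The same bound shows that, for fixed $c>0$ and $k$,

$$Ee^{-cs\Delta_k}=\int_0^\infty ce^{-cv}H(v/s)^{k+1}\,dv=O\big(H(1/s)^{k+1}\big).\tag{4.2}$$

By (2.9), (2.13) and (4.2), we have $P(R_s>1)=O(\varepsilon_s^2)$.

Let $N_s$ be the number of stranded samples. Its mean $\Lambda_s$ lies between $sE(1-d(Z))^{s-1}$ and twice that quantity. Hence $\varepsilon_s/e\le\Lambda_s=O(\varepsilon_s)$. If two given samples are stranded, then in particular the one with the larger overlap is stranded. Therefore

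$$EN_s(N_s-1)\le2s^2E(1-\Delta_1)^{s-2}=O(\varepsilon_s^2).$$

Bonferroni's inequalities now give $P(N_s>0)=\Lambda_s+O(\varepsilon_s^2)$. If $R_s=1$, the sample outside a largest component is stranded. So, for $s\ge2$,

$$\{N_s>0\}\subset\{R_s>0\}\subset\{N_s>0\}\cup\{R_s>1\},$$

and (ii) follows.

(iii) Assume (C) and the moment condition. Then $\kappa=0$, and $T<\infty$ almost surely by Theorem 1. Summing over powers of two, we have

$$ET^m\le\sum_N(2N)^mP\big(R_s>0\text{ for some }s\in[N,2N]\big).$$

This is finite by (2.9), (2.13) with $k=0$, and (2.14).

Conversely, suppose that $ET^m<\infty$. Since $q_s\le P(T\ge s)$, we have $q_s\to0$ and $\sum s^{m-1}q_s<\infty$. Theorem 1 gives (C) and $\kappa=0$. By (2.5) with $t=1/s$, and its version for $H_b$, $q_s$ is eventually at least a positive multiple of $sH(1/s)$. Hence $\sum s^mH(1/s)<\infty$, which is the moment condition. □

## 5. Examples from truncated data

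In each example $n\equiv1$. A pair $(X^*,Y^*)$ with independent coordinates, where $Y^*$ has law $F$, is recorded only if $Y^*\in D_{X^*}$. The weight function is the indicator of $D_x$.

**EXAMPLE 1** (*one-sided truncation*). Let $D_x=[x,\infty)$, let $X^*$ have law $K$, and assume only that $\pi=P(X^*\le Y^*)>0$. The windows are nested, so (C) holds for $F$ restricted as in Section 1. We have

$$\lambda(dx)=\pi^{-1}F[x,\infty)K(dx),\qquad\mu(dy)=\pi^{-1}K(-\infty,y]F(dy).$$

Choose $c$ with $K(-\infty,c]\,F[c,\infty)>0$. At observation $y$,

$$b\ge\pi^{-1}K(-\infty,\min(y,c)]\,F[c,\infty).$$

Integration gives $E(1/b)\le1/\{K(-\infty,c]\,F[c,\infty)\}$. By symmetry, the same bound holds for $E(1/a)$. A unique NPMLE therefore exists almost surely for all large $s$, with no continuity or tail assumption.

**EXAMPLE 2** (*the design of the introduction*). Here $D_x=[x,x+\tau]$ and $\mu$ is uniform on $[0,1]$. The value of $a$ is the length of $D_x\cap[0,1]$, and $\lambda$ has density $a/\tau$. Hence $H_a(t)=t^2/\tau$ for $t<\tau$. At observation $y$,

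$$b=\tau^{-1}\int_0^1(\tau-|y-y'|)_+\,dy'\ge\tau/2.$$

For each $E$, the function $x\mapsto F_x(E)$ is continuous on $(-\tau,1)$, so (C) holds. Up to an exponentially small term,

$$\Lambda_s=s\int_0^1(1-t)^{s-1}\frac{2t}\tau\,dt=\frac2{\tau(s+1)}.$$

Theorem 3 gives $q_s=2/(\tau s)+O(s^{-2})$. There is almost surely a last failure, but $ET^m$ is finite only for $m<1$.

**EXAMPLE 3** (*every finite value occurs in (2.8)*). Let $X^*$ and $Y^*$ both have masses $f_j\propto(j!)^{-\gamma}$ on $\{0,1,\dots\}$, where $\gamma>0$. Let $D_x=[x-1,x+1]$. Then (C) holds, $\lambda=\mu$, and $H_a=H_b$. Writing $\lambda_j=\lambda\{j\}$, we have

$$\lambda_j\propto f_j(f_{j-1}+f_j+f_{j+1}),\qquad\lambda_j/\lambda_{j-1}\sim j^{-2\gamma}.$$

At rule $j$ we have $a\sim\lambda_{j-1}$. The smallest of $k+1$ independent rules equals $j$ with probability asymptotic to $\lambda_j^{k+1}$. Apply (2.7) with $a$ in place of $d$, and recall that $H_a\le H\le2H_a$. It follows that $J_k<\infty$ if and only if $\sum_jj^{-2\gamma(k+1)}<\infty$. Thus

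$$\limsup_sR_s=\lfloor1/(2\gamma)\rfloor\quad\text{almost surely}.$$

For every $\gamma>0$, a unique NPMLE exists with probability tending to one. For $\gamma\le1/2$, it nevertheless fails to exist infinitely often.

## 6. Weight functions with an unknown parameter

Consider the weights $w(x,y)\exp\{\theta'\psi(x,y)\}$, where $\psi$ is a known measurable function with values in $\mathbb R^\ell$ and $\theta\in\mathbb R^\ell$ is unknown. For finitely many samples, parametric weights were studied by Gilbert, Lele and Vardi (1999). We absorb the true exponential factor into $w$, so that the law of the data is still given by (1.1).

The joint likelihood is (2.1) with these weights, maximized over $\theta$ and $p$. We need the following identifiability condition for $\theta$.

**(I)** There is no $\vartheta\ne0$ for which $\vartheta'\psi(x,y)=f(x)+g(y)$, with $f$ and $g$ measurable, holds $(\lambda\otimes F)$-almost everywhere on $\{w>0\}$.

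**THEOREM 4.** *Under (C) and (I), there is a random integer $\sigma$, with $P(\sigma>s)$ exponentially small in $s$, such that for all $s\ge\sigma$ the joint likelihood has a unique maximizer if and only if $R_s=0$. Consequently, a unique joint maximizer exists with probability tending to one if and only if $H(t)=o(t)$. It exists almost surely for all large $s$ if and only if $E[1/d(Z)]<\infty$.*

**PROOF.** The first step is the usual separation argument for log-linear likelihoods; compare Albert and Anderson (1984). Use the coordinates $\theta$ and $\log\{p(t_j)/p(t_1)\}$. In these coordinates the log-likelihood is concave and real analytic on a Euclidean space, and each observation contributes a nonpositive term.

Call a nonzero direction $(\vartheta,v)$, with $v(t_1)=0$, *separating* if every observation $Y_{il}$ maximizes $\vartheta'\psi(X_i,t)+v(t)$ over the observed points $t\in D_{X_i}$. Along a separating direction every term is nondecreasing, so there is no unique maximizer.

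Along any other nonzero direction some term tends to $-\infty$. If no direction is separating, the upper level sets are therefore compact, and a maximizer exists. It is unique, since a real analytic function that is constant on a segment is constant on the whole line through it.

Apply the same argument with $\theta$ held fixed. It shows that a separating direction with $\vartheta=0$ exists exactly when $R_s>0$.

Let $\sigma$ be the first $s$ at which no separating direction has $\vartheta\ne0$. If a collection of samples has such a direction, so does every subcollection. Hence there is none for $s\ge\sigma$. The next lemma is proved in Appendix B.

**LEMMA 3.** *Under (C) and (I), $P(\sigma\le m)>0$ for some $m$.*

Splitting the samples into disjoint blocks of size $m$ gives $P(\sigma>jm)\le P(\sigma>m)^j$. This proves the first assertion. The others follow from Theorem 1. □

## 7. Some additional remarks

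(i) *Finitely many rules.* If $\mathcal X$ is finite and $n\equiv1$, we have Vardi's model with multinomial sample sizes. Then $d$ takes finitely many values, so $d_*>0$, and both existence criteria reduce to (C). This is the conclusion of the lemma in his Section 8(iv).

(ii) *The meaning of $\rho_0$.* When $n\equiv1$,

$$1-\alpha(E)-\beta(E)=\mu(E^c)-\lambda\{x:F_x(E^c)=1\}.$$

This is the proportion of observations falling in $E^c$, less the proportion of samples confined to $E^c$. It is the population version of the slack in Vardi's inequality (2.10)′. By Theorem 3(i), the exponential rate is set by the smaller of $d_*$ and the infimum of these slacks over the sets in (2.4).

(iii) *Scope.* The law of the rules is fixed throughout. We do not treat arbitrary deterministic sequences of rules, or designs that change with $s$. When (C) holds and $\kappa>0$, we bound $\limsup q_s$ but do not determine it.

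## APPENDIX A

### Paths between samples with large overlaps

**PROOF OF LEMMA 2.** For $\eta>0$, put

$$r(\eta)=\sup\{P(A)+P(C):P(A)\le1-\delta,\ P(C)\le1-\delta,\ Q(A,C)\le\eta\}.$$

For a set $I$ of indices and an index $j\notin I$, define

$$C_I=\{z:Z_l\not\to z\text{ for all }l\in I\},$$

$$A_{I,j}=\big\{z:z\not\to Z_j,\ \ P\{z'\in C_I:z\to z'\}\le\eta\big\}.$$

These sets depend only on the samples indexed by $I\cup\{j\}$. With those samples held fixed, they satisfy $Q(A_{I,j},C_I)\le\eta$.

Suppose that $M_s(\delta)$ occurs, with indices $i$ and $j$. Let $B$ consist of $i$ and all indices reachable from it. Then $B$ is closed and $j\notin B$. Start with $I=\{i\}$. As long as some $l\in B$ satisfies $P\{z'\in C_I:Z_l\to z'\}>\eta$, add $l$ to $I$. Each addition lowers $P(C_I)$ by more than $\eta$. The procedure therefore stops with $|I|\le m=1+\lfloor1/\eta\rfloor$.

At that point, $Z_l\in A_{I,j}$ for every $l\in B$, and $Z_l\in C_I$ for every $l\notin B$. Moreover,

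$$P(C_I)\le1-a_i<1-\delta,\qquad P(A_{I,j})\le1-b_j<1-\delta.$$

Thus all samples lie in a set of probability at most $r(\eta)$ that is determined by at most $m+1$ of them. There are at most $s^{m+1}$ choices of $(I,j)$. For each fixed choice, condition on the corresponding samples. For $s>m+1$ this gives

$$P(M_s(\delta))\le s^{m+1}\min\{1,r(\eta)\}^{s-m-1}.$$

Hence $\limsup_sP(M_s(\delta))^{1/s}\le r_0$, where $r_0=\lim_{\eta\downarrow0}r(\eta)$.

Choose sets $A_k,C_k$, each of probability at most $1-\delta$, with $Q(A_k,C_k)\to0$ and $P(A_k)+P(C_k)\to r_0$. Along a subsequence, their indicators converge weakly in $L^2(P)$ to functions $f,g$ with values in $[0,1]$. Then $r_0=\int f\,dP+\int g\,dP$, and each integral is at most $1-\delta$.

The bounded kernel $I[z\to z']$ defines a Hilbert–Schmidt, and hence compact, operator on $L^2(P)$. Consequently,

$$E\{f(Z_1)g(Z_2)I[Z_1\to Z_2]\}=\lim_kQ(A_k,C_k)=0.$$

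If $f$ or $g$ vanishes almost everywhere, then $r_0\le1-\delta$. Otherwise, apply Lemma 1 to $\{f>0\}$ and $\{g>0\}$. It gives an $E$ with $\alpha(E)\ge\int f\,dP>0$ and $\beta(E)\ge\int g\,dP>0$. Thus

$$r_0\le\alpha(E)+\beta(E)\le\rho_0.$$

Under (C), the middle term is less than one. □

## APPENDIX B

### Excluding separation in the parameter

**PROOF OF LEMMA 3.** A *walk* is a sequence $y_0,x_1,y_1,\dots,x_m,y_m$, with $m\ge1$, such that $w(x_l,y_{l-1})w(x_l,y_l)>0$ for each $l$. Its *sum* is

$$S=\sum_{l=1}^m\{\psi(x_l,y_l)-\psi(x_l,y_{l-1})\}.$$

A *circuit* is a walk with $y_m=y_0$. Sets of walks or circuits are measured by the product of $\lambda$ and $F$ over their free coordinates, with length $m$ given weight $2^{-m}$.

Suppose that the pairs $(x_l,y_{l-1})=(X_l,Y_{l1})$, $l\le m$, form a circuit, and that $(\vartheta,v)$ is separating. Then

$$\vartheta'\psi(x_l,y_l)+v(y_l)\le\vartheta'\psi(x_l,y_{l-1})+v(y_{l-1}).$$

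Summing over $l$ gives $\vartheta'S\le0$.

We claim that, for every unit vector $\vartheta$, the circuits with $\vartheta'S>0$ have positive measure. This implies the lemma, as follows. The law of $(X_1,Y_{11})$ is equivalent to $\lambda\otimes F$ restricted to $\{w>0\}$. So, for some $\varepsilon>0$, a suitable finite block of samples forms a circuit with $\vartheta'S>\varepsilon|S|$ with positive probability. Such a circuit excludes every unit vector within distance $\varepsilon$ of $\vartheta$. Cover the unit sphere by finitely many of these neighborhoods, and use disjoint blocks of samples for them. With positive probability, all unit vectors are excluded.

To prove the claim, suppose that it fails for $\vartheta$, and put $\varphi=\vartheta'\psi$. Reversing a circuit preserves the measure and changes the sign of $S$. Hence $\vartheta'S=0$ for almost every circuit. We now use the familiar passage from vanishing circuit sums to an additive decomposition; compare Borwein and Lewis (1992).

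Two walks with the same endpoints form a circuit when one of them is reversed. By Fubini's theorem, for almost every $(y_0,y)$, the function $\vartheta'S$ is almost everywhere constant on the walks, of all lengths, from $y_0$ to $y$. Fix a $y_0$ for which this holds for almost every $y$, and for which $\lambda\{x:w(x,y_0)>0\}>0$.

Let $E$ be the set of $y$ for which the walks from $y_0$ to $y$ have positive measure. Walks of length one show that $F(E)>0$. For almost every $y\in E$, let $g(y)$ be the constant value of $\vartheta'S$. This function is measurable, since $\arctan g(y)$ is the average of $\arctan(\vartheta'S)$ over those walks.

Almost every walk from $y_0$ ends at a point $y\in E$ and has $\vartheta'S=g(y)$. Apply this both to a walk and to its extension by one step. By Fubini's theorem, for almost every $(x,y,y')$ with $y\in E$ and $w(x,y)w(x,y')>0$,

$$y'\in E\qquad\text{and}\qquad g(y')-g(y)=\varphi(x,y')-\varphi(x,y).$$

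The first relation gives $F_x(E)\in\{0,1\}$ for almost every $x$, so $F(E)=1$ by (C). The second then shows that $\varphi(x,\cdot)-g$ is $F_x$-almost surely constant for almost every $x$. The constant $f(x)$ is the $F_x$-mean of this function and is therefore measurable. Thus $\varphi(x,y)=f(x)+g(y)$ almost everywhere on $\{w>0\}$, contrary to (I). □
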